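# Quantised loss levels and their breakdown in two-layer ReLU networks with Gaussian teachers

Claude

*Autonomous unpublished manuscript*

**Abstract.** For an orthonormal teacher, the spurious minima of a two-layer ReLU network are observed at discrete loss levels. We ask whether this quantisation needs a symmetric teacher, and where it ends. We take a teacher and a student of equal width $M$, with unit readouts, Gaussian inputs in dimension $d$ and independent Gaussian teacher weights. For $M\to\infty$ with $M\le d^{5/4}$, we determine all local minima of population loss $O(1/M)$. Measured in units of $\Delta/M$, their losses converge to the set
$$\{0,1,2,\dots\}\cup[E_*,\infty),\qquad E_*=\lim \tfrac M4\,4^{-M/d}.$$
The spacing $\Delta$ is an explicit Marchenko–Pastur integral that depends on $\lim M/d$. Quantisation therefore needs neither symmetry nor linearly independent teacher units. It ends at $M\sim\frac12 d\log_2 d$, where a continuum of minima descends through the discrete levels. Most of these new minima have about half of their units reversed, and the edge of the continuum is set by the capacity of a Gaussian channel.

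## 1 Introduction

Teacher–student networks are among the few non-convex learning problems whose local minima can be described in detail. For two-layer ReLU networks with Gaussian inputs, Safran & Shamir (2018) certified that spurious minima exist for orthonormal teachers of width $6$ to $20$. Arjevani & Field (2021a) used the permutation symmetry of such teachers to follow one family to large width $M$, where its loss is asymptotically $(\frac12-\frac2{\pi^2})/M$.

Huang, Loureiro & Sarao Mannelli (2026) arranged these minima in a hierarchy indexed by the number $k_1$ of student units that are anti-aligned with the teacher. In their simulations the final losses cluster at discrete values, which they reproduce with a block-symmetric ansatz. They also report that the peaks broaden but survive when the teacher is drawn at random in finite dimension. They expect the same picture whenever the teacher overlap matrix has full rank.

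A random teacher has no symmetry, so this observation raises a question: *what quantises the loss, and how wide can a random teacher be before the levels disappear?*

We answer it for Gaussian teachers, a student of equal width, $M\le d^{5/4}$, and losses of order $1/M$ or less. In this setting, our **main contributions** are the following.

- We find the limiting set of loss values over all local minima, without an ansatz. It is an arithmetic progression together with a half-line (Result 1).
- We compute the spacing of the progression for every ratio $M/d$. The constant of Arjevani and Field is its value at ratio zero. The computation identifies the loss of each minimum with the squared length of a subset sum of teacher vectors (Result 2).
- We count the minima in the continuum and obtain the smallest spurious loss up to a factor $1+o(1)$, on both sides of the transition at $M\sim\frac12d\log_2d$ (Result 3).

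### Further related works

**Symmetric and Non-Symmetric Teachers.** Arjevani & Field (2021b) treat further symmetric families. Safran & Shamir (2018) transfer their minima to Gaussian teachers by sending $d\to\infty$ at fixed width. Sandbrink et al. (2026) study how teacher geometry affects training, and Zimmermann et al. (2026) analyse planar teachers. We know of no earlier determination of the spurious loss levels for random teachers of growing width.

**Local Analysis of Two-Layer Networks.** We use the kernel of Cho & Saul (2009) and the expansion of the loss into tensor residuals of Ge, Lee & Ma (2018). Two further devices appear in Zhou, Ge & Jin (2021): separating the linear part of ReLU from its even part, and locating student units by testing the residual against high-order features. Strong convexity near the teacher itself was studied by Zhong et al. (2017) and Safran, Yehudai & Shamir (2021). Reversing a set of units whose weights sum exactly to zero is a known symmetry of ReLU networks (Petzka et al., 2020). The continuum below comes from approximate symmetries of this kind.

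**Random Subset Sums.** Turner, Meka & Rigollet (2020) found the smallest signed sum of Gaussian vectors in the supremum norm by a second-moment argument. We need sums with coefficients in $\{0,1\}$, which are strongly correlated. We handle them by combining the sphere-packing argument of Shannon (1949) with planting, in the spirit of Achlioptas & Coja-Oghlan (2008).

## 2 Problem Formulation and Spectrum of the Minima

Let $V\in\mathbb R^{M\times d}$ have independent rows $v_m\sim\mathcal N(0,I_d/d)$, and let $T=VV^\top$ be the teacher overlap matrix. The usual factor $1/\sqrt d$ is absorbed into the weights. A student $W\in\mathbb R^{M\times d}$ with rows $w_i$ has population loss
$$\mathcal L(W)=\frac12\,\mathbb E_{x\sim\mathcal N(0,I_d)}\Big(\sum_{i=1}^M\mathrm{ReLU}(w_i\cdot x)-\sum_{m=1}^M\mathrm{ReLU}(v_m\cdot x)\Big)^2 .$$
All results assume
$$M\to\infty,\qquad M\le d^{5/4},\qquad M/d\to\gamma\in[0,\infty].\tag{1}$$
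"With high probability" (w.h.p.) means with probability tending to one over $V$.

Put $a=\frac\pi2-1$. For $\gamma<\infty$, let $\nu_\gamma$ be the limiting eigenvalue distribution of $T$. This is the Marchenko–Pastur law of mean one and ratio $\gamma$, with $\nu_0=\delta_1$. Define
$$\varphi(z)=\int\frac{a+z}{a+z+\lambda}\,d\nu_\gamma(\lambda),\qquad \Delta(\gamma)=\frac a\pi\int\frac{\lambda}{\varphi(\lambda)}\,d\nu_\gamma(\lambda).\tag{2}$$
For $\gamma=\infty$ set $\varphi\equiv1$ and $\Delta(\infty)=a/\pi$. Finally, let
$$E_c=\frac M4\,4^{-M/d}.\tag{3}$$

**Definition** (Levels). *The level of $W$ is $M\mathcal L(W)/\Delta(\gamma)$. The spectrum $\mathcal S_M$ is the set of levels of all local minima of $\mathcal L$.*

**Result 1** (Limiting Spectrum). *Assume (1) and $E_c\to E_*\in[0,\infty]$. Let*
$$\mathcal S=\{0,1,2,\dots\}\cup[E_*,\infty).$$
*For all fixed $B,\epsilon>0$, w.h.p. every point of $\mathcal S_M\cap[0,B]$ lies within $\epsilon$ of $\mathcal S$, and every point of $\mathcal S\cap[0,B]$ lies within $\epsilon$ of $\mathcal S_M$.*

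To describe the minima themselves, take $I\subseteq\{1,\dots,M\}$. Let $V_I$ be $V$ with the rows in $I$ negated, and put
$$H(I)=\Big|\sum_{m\in I}v_m\Big|^2 .$$

**Result 2** (Minima as Subset Sums). *Assume (1) and fix $B$. W.h.p. the following hold.*

1. *For every $I$ with $H(I)\le B$ there is a local minimum $W_I$ with positive definite Hessian, at Frobenius distance $O(M^{-1/2})$ from $V_I$. Its level is $(1+o(1))H(I)$, uniformly in $I$.*
2. *Up to permutation of rows, every local minimum or stationary point of level at most $B/2$ is one of these $W_I$. Gradient flow from any point of level at most $B/2$ converges exponentially to one of them.*

The anti-aligned units of $W_I$ are exactly those in $I$, so $k_1=|I|$. From now on, minima are counted up to permutation of rows.

**Result 3** (Counting and the Lowest Spurious Loss). *Assume (1). Each of the following holds w.h.p.*

1. *For fixed $k$, all $\binom Mk$ minima $W_I$ with $|I|=k$ have level $k+o(1)$.*
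2. *Let $E=E(M)$ be bounded, with $E\ge(1+\delta)E_c$ for some fixed $\delta>0$. The number of local minima of level at most $E$ is*
$$\exp\Big(\frac d2\log\frac E{E_c}+o(d)\Big).$$
*All but a vanishing fraction of them have $k_1=M/2+o(M)$.*
3. *The smallest loss of a spurious local minimum is*
$$(1+o(1))\,\Delta(\gamma)\,\min\Big\{\frac1M,\ \frac14\,4^{-M/d}\Big\}.$$

## 3 Landscape Geometry and Consequences for Optimisation

This section interprets the results. The proofs are in the appendix.

### 3.1 Landscape Characterisation

**The origin of the levels.** Since $\mathrm{ReLU}(z)-\mathrm{ReLU}(-z)=z$, reversing the units in $I$ changes the network by a linear function. The student cancels this error by moving all its units slightly. This is the compensation mechanism of Huang et al. (2026), and Result 2 gives its cost as $\Delta H(I)/M$.

A sum of $k$ nearly orthonormal vectors has squared length close to $k$. Equal spacing thus comes from the near-orthogonality of small groups of teacher units, which persists when $T$ is singular.

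**The spacing.** The constant $a$ is the stiffness supplied by the harmonics of degree four and higher. The quadratic harmonic couples the units through $T$ and produces the factor $1/\varphi$ in (2).

Jensen's inequality gives $\frac{a+z}{a+z+1}\le\varphi(z)\le1$ for $z\ge 0$. Applying it again to $\lambda/(a+\lambda)$ gives
$$\frac12-\frac1\pi=\Delta(\infty)\ \le\ \Delta(\gamma)\ \le\ \Delta(0)=\frac12-\frac2{\pi^2}.$$
The right-hand value agrees with the one that Arjevani & Field (2021a) obtained from symmetric power series.

**The continuum.** Large groups of teacher vectors can nearly cancel. For fixed $\delta>0$ and $c\in\mathbb R$, Result 1 gives three regimes within (1).

| Width | Limiting spectrum |
|---|---|
| $M\le(\frac12-\delta)\,d\log_2d$ | $\{0,1,2,\dots\}$ |
| $M/d=\frac12\log_2M+c+o(1)$ | $\{0,1,2,\dots\}\cup[4^{-1-c},\infty)$ |
| $M\ge(\frac12+\delta)\,d\log_2d$ | $[0,\infty)$ |

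The discrete levels stay sharp throughout. The gaps between them are filled by a second population of minima.

To interpret the edge, regard the $2^M$ signed sums of teacher vectors as codewords of squared length about $M$. A minimum of level $E$ corresponds to a codeword at squared distance about $4E$ from the teacher's own. The condition $E>E_c$ reads
$$M>\frac d2\log_2\frac M{4E}.$$
It says that the $M$ orientation bits exceed the capacity of a $d$-dimensional Gaussian channel with the large signal-to-noise ratio $M/4E$.

### 3.2 Dynamical Consequences

By Result 2, the value in Result 3(3) is the sharp threshold below which small loss guarantees that gradient flow recovers the teacher. Before the transition this threshold is of order $1/M$. At $M\asymp d^{5/4}$ it is smaller than every power of $1/M$. A student can then rest at a non-degenerate minimum with such a loss while about half of its units point the wrong way.

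These statements concern the attractors and their low-loss basins. We make no claim about which of them are reached from random initialisation.

## 4 Conclusions

For equal-width networks with Gaussian teachers and $M\le d^{5/4}$, the low-lying loss values are a rescaled copy of the squared lengths of the teacher's short subset sums. Small subsets give equally spaced levels. Subsets of about half the units give a continuum, which reaches the lowest levels at $M\sim\frac12d\log_2d$.

The exponent $5/4$ comes from our error estimates, and we do not claim that it is optimal. Wider students, losses of order one and the fine shape of individual peaks are not covered.

## Appendix

- **Appendix A** collects the properties of the random teacher.
- **Appendix B** counts short subset sums.
- **Appendix C** reduces the low-loss landscape to one quadratic problem for each set $I$.
- **Appendix D** solves that problem.
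- **Appendix E** deduces Results 1–3.

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the Frobenius norm, and $\hat w=w/|w|$. The all-ones vector is $\mathbf 1$ and the indicator of $I$ is $\mathbf 1_I$. Constants $c,C>0$ may depend on $B$ and $\gamma$. All error terms are uniform in $I$.

## A Properties of the Teacher

Let $S=V^\top V$, $\Lambda=1+M/d$, $\mu=C\sqrt{\log M/d}$ and $\epsilon_0=M^{-9/10}$. Since $d\ge M^{4/5}$,
$$\Lambda\le2M^{1/5},\qquad\Lambda^{3/2}\mu\to0,\qquad\Lambda^4\epsilon_0\to0.\tag{4}$$

An $n\times m$ standard Gaussian matrix with $n\ge m$ has all its singular values within $\sqrt m+t$ of $\sqrt n$, with probability at least $1-2e^{-t^2/2}$ (Davidson & Szarek, 2001). Together with Bernstein's inequality, this gives w.h.p.
$$\max_{m,n}|T_{mn}-\delta_{mn}|\le\mu,\qquad\|T\|_{\rm op}\le C\Lambda,\qquad|V^\top\mathbf 1|^2=(1+o(1))M.\tag{5}$$
If $\gamma=\infty$, it also gives $S\succeq\frac12\Lambda I_d$ w.h.p.

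The law of $T$ is invariant under conjugation by $SO(M)$. Under Haar measure on $SO(M)$, an $L$-Lipschitz function deviates from its mean by more than $t$ with probability at most $2e^{-cMt^2/L^2}$ (Meckes, 2019, Chapter 5). For unit vectors $x,y$, the function $O\mapsto x^\top Of(T)O^\top y$ is $2\|f(T)\|_{\rm op}$-Lipschitz. Hence, for any deterministic family of at most $2M^2$ pairs of unit vectors, and conditionally on the eigenvalues of $T$,
$$\mathbb E\max_{(x,y)}\Big|x^\top f(T)y-(x\cdot y)\frac{\operatorname{tr}f(T)}M\Big|\le C\|f(T)\|_{\rm op}\sqrt{\frac{\log M}M}.\tag{6}$$
In particular, the conditional mean of $|f(T)\mathbf 1|_\infty$ is at most $C\|f(T)\|_{\rm op}\sqrt{\log M}$.

Since $\|Te^{-tT}\|_{\rm op}\le\min(C\Lambda,1/t)$, Fubini's theorem and Markov's inequality give w.h.p.
$$\int_0^\infty e^{-at}\,|Te^{-tT}\mathbf 1|_\infty\,dt\le\log^2M.\tag{7}$$

When $\gamma<\infty$, put $f_t(\lambda)=\lambda e^{-t\lambda}/\varphi(\lambda)$. The same argument and the Marchenko–Pastur theorem give w.h.p.
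$$\int_0^\infty e^{-at}\,|f_t(T)\mathbf 1|_\infty\,dt\le\log M,\qquad\max_{m,n}\Big|f_0(T)_{mn}-\delta_{mn}\!\int\! f_0\,d\nu_\gamma\Big|=o(1),\tag{8}$$
$$\int_0^\infty e^{-at}\,\Big|\frac1M\mathbf 1^\top Te^{-tT}\mathbf 1-\int\lambda e^{-t\lambda}d\nu_\gamma\Big|\,dt=o(1).\tag{9}$$
None of these events involves $I$. We assume them throughout Appendices C and D.

## B Short Subset Sums

Fix $B\ge1$ and let $n_0=\lceil e^3B\rceil$. Call $I$ *small* if $|I|\le n_0$, and *large* otherwise. By (5),
$$H(I)=|I|+o(1)\quad\text{for all small }I.\tag{10}$$
Call $I$ *$\epsilon$-balanced* if $\big||I|/M-\frac12\big|\le\epsilon$.

**Lemma 1.** *Let $E=E(M)\in(0,B]$ be deterministic, and fix $\epsilon,\delta\in(0,\frac14)$. W.h.p.:*

*(i) At most $(E/E_c)^{d/2}e^{-\epsilon^2M}$ large sets with $H(I)\le E$ fail to be $\epsilon$-balanced.*

*(ii) At most $(E/E_c)^{d/2}e^{o(d)}$ large sets have $H(I)\le E$. In particular, there are none if $E\le(1-\delta)E_c$.*

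*(iii) If $E\ge(1+\delta)E_c$, at least $(E/E_c)^{d/2}e^{-o(d)}$ sets have $H(I)=(1+o(1))E$.*

*Proof.* We use the identity $2^M=(M/4E_c)^{d/2}$, and the bound $(2\pi eE/d)^{d/2}$ on the volume of a ball of radius $\sqrt E$ in $\mathbb R^d$. Bounding the Gaussian density by its maximum gives
$$\mathbb P\big(H(I)\le E\big)\le(eE/|I|)^{d/2}.\tag{11}$$

Let $n_1=d/(2\log M)$. There are at most $2M^{n_1}=2e^{d/2}$ sets with $n_0<|I|\le n_1$. Each has $H(I)\le B$ with probability at most $e^{-d}$. So only sets with $|I|>n_1$ need to be considered.

Suppose first that $M\le\frac12d\log M$. Then $n_1\ge M/\log^2M$. The expected number of sets with $|I|>n_1$ and $H(I)\le B$ is at most
$$2^M(eB/n_1)^{d/2}\le\exp\Big(\tfrac d2\big[(\log2-1)\log M+O(\log\log M)\big]\Big)\to0 .$$
This proves (i) and (ii). Also $E_c\ge\frac14M^{1-\log2}\to\infty$, so (iii) is vacuous.

From now on assume $M>\frac12d\log M$, so that $d=o(M)$.

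(i) By (11) and Hoeffding's inequality, the expected number of unbalanced sets with $|I|>n_1$ and $H(I)\le E$ is at most
$$2e^{-2\epsilon^2M}\,2^M(eE/n_1)^{d/2}=2e^{-2\epsilon^2M}(E/E_c)^{d/2}(eM/4n_1)^{d/2}.$$
The last factor is $e^{o(M)}$, because $M/4n_1\le(M/d)^2$. Markov's inequality gives (i).

(ii) Condition on $V^\top\mathbf 1$, whose squared length is $(1+o(1))M$ w.h.p. For $|I|=\theta M$, the vector $\sum_{m\in I}v_m$ is then Gaussian, with mean $\theta V^\top\mathbf 1$ and covariance $\theta(1-\theta)\frac MdI_d$.

For an $\epsilon$-balanced $I$, bounding this density on the ball of radius $\sqrt E$ shows that $H(I)\le E$ has conditional probability at most
$$\Big(\frac{eE}{\theta(1-\theta)M}\Big)^{d/2}\exp\Big(-\frac d2\,\frac\theta{1-\theta}+o(d)\Big)\le\Big(\frac{4E}M\Big)^{d/2}e^{C\epsilon d}.$$
Sum over at most $2^M$ sets, apply Markov's inequality, and add the bound from (i). Letting $\epsilon\to0$ slowly proves (ii).

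(iii) Let $Z$ be a copy of $V$, with rows $z_m$. Independently, take $\sigma$ uniform in $\{\pm1\}^M$ and $\zeta\sim\mathcal N(0,\frac{4E}dI_d)$. Let $g$ be the density of $\zeta$, and put
$$y=Z^\top\sigma+\zeta,\qquad\mathcal D(y)=\Big\{s\in\{\pm1\}^M:\ \Big|\frac{|y-Z^\top s|^2}{4E}-1\Big|\le d^{-1/4}\Big\}.$$
W.h.p. $\sigma\in\mathcal D(y)$, and $y$ lies in the ball $\Omega=\{|y|^2\le(1+d^{-1/4})M\}$. Given $Z$, the probability that both hold and $|\mathcal D(y)|\le n$ is
$$\begin{aligned}\int_\Omega 1_{\{|\mathcal D(y)|\le n\}}\,2^{-M}\sum_{s\in\mathcal D(y)}g(y-Z^\top s)\,dy&\le n\,2^{-M}\Big(\frac d{8\pi eE}\Big)^{d/2}\Big(\frac{2\pi eM}d\Big)^{d/2}e^{d^{3/4}}\\&=n\,(E_c/E)^{d/2}\,e^{d^{3/4}}.\end{aligned}$$
Therefore, w.h.p.,
$$|\mathcal D(y)|\ge(E/E_c)^{d/2}e^{-2d^{3/4}}.\tag{12}$$

We now absorb the noise into a teacher. Let $\tilde V$ have rows $\tilde v_m=\sigma_mz_m+\zeta/M$. For both $V$ and $\tilde V$, the rows minus their average are independent of the sum of the rows, and they have the same law in the two cases. The two sums have laws $\mathcal N(0,\frac MdI_d)$ and $\mathcal N(0,\frac{M+4E}dI_d)$, whose relative entropy is $O(d/M^2)$. So the total variation distance between $V$ and $\tilde V$ tends to zero. It suffices to prove (iii) for $\tilde V$, and (i) holds for $\tilde V$.

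For $s\in\mathcal D(y)$, let $I=\{m:s_m\ne\sigma_m\}$. Distinct $s$ give distinct sets, and
$$2\sum_{m\in I}\tilde v_m=(y-Z^\top s)-\Big(1-\frac{2|I|}M\Big)\zeta.\tag{13}$$
Both $y-Z^\top s$ and $\zeta$ have length $(2+o(1))\sqrt E$, so all these sets have $H(I)\le5E$.

Apply (i) with $5E$ and $5B$. It shows that at most $M^{O(1)}+(5E/E_c)^{d/2}e^{-\epsilon^2M}$ of these sets are unbalanced. This is $o(|\mathcal D(y)|)$ by (12), since $E\ge(1+\delta)E_c$, $\log M=o(d)$ and $d=o(M)$. For the remaining sets, (13) gives $H(I)=(1+O(\epsilon))E$. Let $\epsilon\to0$ slowly. ∎

The conditioning in (ii) is needed for the sharp constant. The unconditioned bound (11) would place the edge at $\frac M{2e}4^{-M/d}$.

## C Reduction to a Quadratic Problem

### C.1 Decomposition of the Loss

With $t=\hat w\cdot\hat w'$, the formula of Cho & Saul (2009) reads
$$2\pi\,\mathbb E\big[\mathrm{ReLU}(w\cdot x)\,\mathrm{ReLU}(w'\cdot x)\big]=|w||w'|\Big(1+\frac\pi2t+\frac{t^2}2+r(t)\Big),$$
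where $r(t)=\sqrt{1-t^2}+t\arcsin t-1-t^2/2$. Since $r''(t)=(1-t^2)^{-1/2}-1$, we have $r(t)=\sum_{n\ge2}c_nt^{2n}$ with all $c_n>0$. Put $a_0=r(1)=a-\frac12>0$.

Define
$$\psi(w)=\Big(|w|,\ \sqrt{\tfrac\pi2}\,w,\ \frac{ww^\top}{\sqrt2\,|w|}\Big),\qquad\Psi(W)=\sum_i\psi(w_i),$$
$$\Theta_n(W)=\sum_i|w_i|\,\hat w_i^{\otimes2n}-\sum_m|v_m|\,\hat v_m^{\otimes2n},$$
where zero rows contribute zero. Then
$$\mathcal F(W):=4\pi\mathcal L(W)=\|\Psi(W)-\Psi(V)\|^2+\mathcal R(W),\qquad\mathcal R=\sum_{n\ge2}c_n\|\Theta_n\|^2.\tag{14}$$

Given $I$, write $U=V_I$, with rows $u_i$, and set
$$q_0(Y)=a\|Y\|^2-\frac12\sum_i(\hat u_i\cdot y_i)^2\ \ge\ a_0\|Y\|^2 .$$

**Lemma 2.** *Let $W=U+X$, with $\xi:=\max_i|x_i|=o(1)$ and $\|X\|_{\rm op}^2\le C\Lambda$. Then $\mathcal R$ is $C^2$ near $W$, and*
$$\mathcal R(W)=q_0(X)+O\big(\Lambda(\mu+\xi)\big)\|X\|^2,\tag{15}$$
$$\tfrac12\nabla^2\mathcal R(W)[Y,Y]=q_0(Y)+O\big(\Lambda(\mu+\|X\|)\big)\|Y\|^2.\tag{16}$$

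*Proof.* Let $\kappa(w,w')=|w||w'|\,r(t)$. This kernel is even in each argument, so $\mathcal R=\sum_{i,j}\mathcal R_{ij}$ with
$$\mathcal R_{ij}=\kappa(w_i,w_j)-\kappa(w_i,u_j)-\kappa(u_i,w_j)+\kappa(u_i,u_j).$$
Put $n=\hat w'-t\hat w$ and $n'=\hat w-t\hat w'$. Differentiation gives
$$\partial_1^2\kappa=\frac{|w'|}{|w|}\Big[(r-tr')(I_d-\hat w\hat w^\top)+r''\,nn^\top\Big],\tag{17}$$
$$\partial_1\partial_2\kappa[y,y']=(r-tr')(\hat w\cdot y)(\hat w'\cdot y')+r'\,y\cdot y'+r''\,(n\cdot y)(n'\cdot y').\tag{18}$$

*Diagonal terms.* We have $r-tr'=\sqrt{1-t^2}-1+t^2/2$ and $0\le r''|n|^2\le\sqrt{1-t^2}$. Thus (17), like the first derivative, extends continuously to $t=1$. So $\kappa(\cdot,u_i)$ is $C^2$ near $u_i$, and
$$\partial_1^2\kappa(w,u_i)=-\tfrac12(I_d-\hat u_i\hat u_i^\top)+O(|w-u_i|)$$
in operator norm. Since $\kappa(w,w)=a_0|w|^2$,
$$\tfrac12\nabla^2\mathcal R_{ii}=aI_d-\tfrac12\hat u_i\hat u_i^\top+O(|x_i|).$$
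The function $\mathcal R_{ii}$ is non-negative and vanishes at $u_i$, so its gradient vanishes there. The diagonal terms therefore contribute $q_0$ to (15) and (16), with relative error $O(\xi)$.

*Off-diagonal terms.* For $|t|\le\frac12$, (18) gives
$$|\partial_1\partial_2\kappa[y,y']|\le C|t|^3|y||y'|+Ct^2\,|\hat w'\cdot y|\,|\hat w\cdot y'|.$$
Let $z_i=u_i+sx_i$ and $z_j'=u_j+s'x_j$, with $s,s'\in[0,1]$. For $i\ne j$ we have $|\hat z_i\cdot\hat z_j'|\le C(\mu+\xi)$. For every $y$, both $\sum_i(\hat z_i\cdot y)^2$ and $\sum_j(\hat z_j'\cdot y)^2$ are at most $C\Lambda|y|^2$. Cauchy–Schwarz now yields
$$\sum_{i\ne j}\big|\partial_1\partial_2\kappa(z_i,z_j')[y_i,y_j]\big|\le C\Lambda(\mu+\xi)\|Y\|^2.\tag{19}$$
Since $\mathcal R_{ij}=\int_0^1\!\int_0^1\partial_1\partial_2\kappa(z_i,z_j')[x_i,x_j]\,ds\,ds'$, this proves (15).

In (16), the mixed derivatives are bounded by (19). What remains is
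$$\sum_{i\ne j}\big(\partial_1^2\kappa(w_i,w_j)-\partial_1^2\kappa(w_i,u_j)\big)[y_i,y_i].$$
For $|t|\le\frac12$ and norms in $[\frac12,2]$, the derivative of (17) in $w'$ is $O(|t|)$. So for each $i$, the sum over $j$ is at most
$$C|y_i|^2\int_0^1\sum_j|\hat w_i\cdot\hat z_j'|\,|x_j|\,ds'\le C\sqrt\Lambda\,\|X\|\,|y_i|^2 .$$
This proves (16). ∎

### C.2 All Points of Small Loss

**Lemma 3.** *If $\mathcal F(W)\le\epsilon_0$, then after permuting rows $\|W-V_I\|^2\le C\epsilon_0$ for some $I$.*

*Proof.* Let $\delta_0=\Lambda\mu^2+\sqrt{\epsilon_0}$. For the non-zero rows of $W$, let $\tau_{ij}=\hat w_i\cdot\hat v_j$. Pair $\Theta_n$ with $\hat v_j^{\otimes2n}$ for $n=2,3$. By (5) and (14),
$$\sum_i|w_i|\,\tau_{ij}^{2n}=|v_j|+O(\delta_0),\qquad\text{hence}\qquad\sum_i|w_i|\,\tau_{ij}^4(1-\tau_{ij}^2)\le C\delta_0.\tag{20}$$
So for each $j$, some $i$ has $1-\tau_{ij}^2\le C\delta_0$. The teacher vectors are nearly orthogonal, so distinct $j$ need distinct $i$. Since there are only $M$ rows, we can permute them so that $i=j$.

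Let $I=\{j:\tau_{jj}<0\}$. Then $|\hat w_j-\hat u_j|\le C\sqrt{\delta_0}$, and $|\tau_{ij}|\le\frac12$ for $i\ne j$. The second part of (20) gives $\sum_{i\ne j}|w_i|\tau_{ij}^4\le C\delta_0$. The first part then gives $|w_j|=|v_j|+O(\delta_0)$. Thus $X=W-U$ has $\xi\le C\sqrt{\delta_0}$.

The last component of $\Psi(W)-\Psi(V)$ has norm at most $\sqrt{\epsilon_0}$. Hence $\|W\|_{\rm op}^2\le C\Lambda$, and so $\|X\|_{\rm op}^2\le C\Lambda$. By (4), $\Lambda(\mu+\xi)\to0$. Now (15) gives $\frac{a_0}2\|X\|^2\le\mathcal R(W)\le\epsilon_0$. ∎

Define the positive definite quadratic model
$$q_I(X)=\|\Psi(U)-\Psi(V)+D\Psi(U)X\|^2+q_0(X).$$

**Lemma 4.** *If $\min q_I\le2\epsilon_0$, there is a local minimum $W_I$ with positive definite Hessian such that*
$$\mathcal F(W_I)=(1+o(1))\min q_I,\qquad\|W_I-V_I\|^2\le C\min q_I.$$
*Up to permutation, every local minimum or stationary point with $\mathcal F\le\epsilon_0$ is such a $W_I$. Gradient flow from any point with $\mathcal F\le\epsilon_0$ converges exponentially to one of them.*

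*Proof.* The second derivative of $\psi$ is bounded on $\frac12\le|w|\le2$, uniformly in $d$. So for $\|X\|^2\le C\epsilon_0$, linearising $\Psi$ at $U$ makes an error of at most $C\|X\|^2\le C\|X\|\sqrt{q_I(X)}$. Together with (15), this gives
$$\mathcal F(U+X)=(1+o(1))\,q_I(X)\qquad\text{whenever }\|X\|^2\le C\epsilon_0.\tag{21}$$

In particular, (21) holds on the ellipsoid $\mathcal C_I=\{U+X:q_I(X)\le3\epsilon_0\}$. There, (14) and (16) give
$$\tfrac12\nabla^2\mathcal F(W)[Y,Y]\ge\big(a_0-o(1)-C\|\Psi(W)-\Psi(V)\|\big)\|Y\|^2\ge\tfrac{a_0}2\|Y\|^2 .$$
So $\mathcal F$ is strongly convex on $\mathcal C_I$. It equals $(3+o(1))\epsilon_0$ on the boundary. If $\min q_I\le2\epsilon_0$, its minimiser $W_I$ over $\mathcal C_I$ is therefore interior, and is the only stationary point in $\mathcal C_I$. The two estimates follow from (21).

If $\mathcal F(W)\le\epsilon_0$, Lemma 3 and (21) show that after permuting rows $q_I(W-V_I)\le2\epsilon_0$ for some $I$. So $W$ is interior to $\mathcal C_I$, and it equals $W_I$ if it is stationary or a local minimum. Gradient flow from $W$ decreases $\mathcal F$, so it cannot reach the boundary. Strong convexity then gives exponential convergence to $W_I$. ∎

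## D The Cost of Compensation

**Lemma 5.** *For every $I$ we have $\min q_I\ge cH(I)/M$, with $c$ an absolute constant. For fixed $B$, w.h.p. and uniformly over $I$ with $H(I)\le B$,*
$$\min q_I=(1+o(1))\,4\pi\Delta(\gamma)\,H(I)/M .$$

*Proof.* The empty set is trivial, so let $I\ne\emptyset$. Put $b=2\sum_{m\in I}v_m$, so that $|b|^2=4H(I)$. Let $\hat U$ have rows $\hat u_i$, and put $\rho_i(X)=\hat u_i\cdot x_i$. Computing $D\Psi$ gives
$$q_I(X)=\langle\hat U,X\rangle^2+\frac\pi2\,|X^\top\mathbf 1-b|^2+\langle X,\mathcal AX\rangle,$$
where the self-adjoint operator $\mathcal A$ is defined by
$$\langle X,\mathcal AX\rangle=\frac12\Big\|\hat U^\top X+X^\top\hat U-\sum_i\rho_i\hat u_i\hat u_i^\top\Big\|^2+a\|X\|^2-\frac12|\rho|^2.\tag{22}$$
Its spectrum lies in $[a_0,C\Lambda]$. The first claim follows, because $\|X\|^2\ge|X^\top\mathbf 1|^2/M$.

For the second claim, set
$$\eta=\frac aM\,\varphi(S)^{-1}b,\qquad G=\mathbf 1\eta^\top.$$
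Since $\frac a{a+1}\le\varphi\le1$, we have $\|G\|^2\asymp\eta\cdot b\asymp|b|^2/M$. We will construct $X_0$ with
$$\|\mathcal AX_0-G\|=o(\|G\|),\qquad\Lambda\,|\rho(X_0)|=o(\|G\|),\qquad\sqrt\Lambda\,|X_0^\top\mathbf 1-b|=o(|b|).\tag{23}$$

*Step 1: a solvable operator.* Put
$$N(X)=U^\top X+X^\top U,\qquad\omega_i(X)=u_i^\top N(X)u_i,\qquad\mathcal A_0X=aX+UN(X).$$
Then $\langle X,\mathcal A_0X\rangle=a\|X\|^2+\frac12\|N(X)\|^2$.

Replacing every $\hat u_i$ by $u_i$ in (22) changes $\mathcal A$ by $O(\mu\Lambda)$ in operator norm. It also replaces $\rho_i$ by $\rho_i'=|u_i|\rho_i$. Let $J\rho'=U^\top\operatorname{diag}(\rho')U$, so that $\|J\rho'\|\le C\sqrt\Lambda|\rho|$. After the replacement, the bilinear forms of $\mathcal A$ and $\mathcal A_0$ differ by
$$-\tfrac12\big\langle N(Y)-J\rho'(Y),\,J\rho'(X)\big\rangle-\tfrac12\,\rho'(Y)\cdot\big(\omega(X)+\rho'(X)\big).$$
Consequently
$$\|(\mathcal A-\mathcal A_0)X\|\le C\big(\mu\Lambda\|X\|+\Lambda|\rho(X)|+|\omega(X)|\big).\tag{24}$$

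Let $X_0=\mathcal A_0^{-1}G$, so that $\|X_0\|\le\|G\|/a$. Write $N=N(X_0)$ and $p=U^\top\mathbf 1=V^\top\mathbf 1-b$. Then $aX_0=G-UN$. Multiplying by $U^\top$ and symmetrising gives
$$aN+SN+NS=p\eta^\top+\eta p^\top.$$
With $p_t=e^{-tS}p$ and $\eta_t=e^{-tS}\eta$, the solution of this equation is
$$N=\int_0^\infty e^{-at}\big(p_t\eta_t^\top+\eta_tp_t^\top\big)\,dt.\tag{25}$$

*Step 2: the radial components are negligible.* We have $|Up_t|_\infty\le|Te^{-tT}\mathbf 1|_\infty+2|b|$. By (25) and (7),
$$|\omega(X_0)|\le2\int_0^\infty e^{-at}\,|Up_t|_\infty\,|U\eta_t|\,dt\le C\sqrt\Lambda\,|\eta|\log^2M .$$
The same bound holds for $|\rho(X_0)|$, because $a\rho_i'(X_0)=u_i\cdot\eta-\omega_i(X_0)$.

Now $|\eta|=\|G\|/\sqrt M$, and $\Lambda^{3/2}\log^2M=o(\sqrt M)$ by (4). Together with (24), this proves the first two parts of (23).

*Step 3: the linear error is cancelled.* By (25),
$$aX_0^\top\mathbf 1=M\eta-Np,\qquad Np=\int_0^\infty e^{-at}\big[(p\cdot p_t)\,\eta_t+(p\cdot\eta_t)\,p_t\big]\,dt.\tag{26}$$
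Also $|p|^2\le CM$ by (5).

If $\gamma=\infty$, then $M\eta=ab$. The bound $S\succeq\frac12\Lambda I_d$ gives $|Np|\le C|b|/\Lambda$. Since $\Lambda\to\infty$, the last part of (23) follows.

If $\gamma<\infty$, then $\Lambda$ is bounded and $E_c\to\infty$. By Lemma 1(ii), w.h.p. every $I$ with $H(I)\le B$ is small. Then $|b|\ge1$ by (10).

We have $p\cdot p_t=\mathbf 1^\top Te^{-tT}\mathbf 1+O(\sqrt M)$ and
$$\int_0^\infty e^{-(a+z)t}\int\lambda e^{-t\lambda}\,d\nu_\gamma(\lambda)\,dt=1-\varphi(z).$$
By (9), the first term of $Np$ is therefore $M(I_d-\varphi(S))\eta+o(|b|)$. For the second term,
$$p\cdot\eta_t=\frac aM\big(2\,\mathbf 1_I^\top f_t(T)\mathbf 1+O(1)\big).$$
By (8), that term is $O(M^{-1/2}\log M)=o(|b|)$. So (26) gives
$$aX_0^\top\mathbf 1=M\varphi(S)\eta+o(|b|)=ab+o(|b|).$$
This completes the proof of (23).

*Step 4: matching bounds.* By (23), both $\langle G,\mathcal A^{-1}G\rangle$ and $\langle X_0,\mathcal AX_0\rangle$ equal
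$$\langle G,X_0\rangle+o(\|G\|^2)=(1+o(1))\,\eta\cdot b.$$

For the lower bound, use $\frac\pi2|z|^2\ge-2\eta\cdot z-\frac2\pi|\eta|^2$ with $z=X^\top\mathbf 1-b$. For every $X$,
$$\begin{aligned}q_I(X)&\ge\langle X,\mathcal AX\rangle-2\langle G,X\rangle+2\eta\cdot b-\tfrac2\pi|\eta|^2\\&\ge2\eta\cdot b-\langle G,\mathcal A^{-1}G\rangle-\tfrac2\pi|\eta|^2=(1-o(1))\,\eta\cdot b .\end{aligned}$$

For the upper bound, consider the linear map $Y\mapsto M^{-1/2}(Y^\top\mathbf 1,\langle\hat U,Y\rangle)$. Its product with its adjoint is $I_{d+1}+o(1)$ in operator norm, because $|\hat U^\top\mathbf 1|\le C\sqrt{\Lambda M}=o(M)$. So there is a $Y$ for which the first two terms of $q_I(X_0+Y)$ vanish, and
$$\|Y\|\le C\big(M^{-1/2}|X_0^\top\mathbf 1-b|+|\rho(X_0)|\big)=o\big(\|G\|/\sqrt\Lambda\big).$$
Then $\langle Y,\mathcal AY\rangle=o(\|G\|^2)$, and hence $q_I(X_0+Y)=(1+o(1))\,\eta\cdot b$.

*Step 5: evaluation.* If $\gamma=\infty$, then $\eta\cdot b=4aH(I)/M$. If $\gamma<\infty$, then (8) and (10) give
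$$\eta\cdot b=\frac{4a}M\,\mathbf 1_I^\top f_0(T)\mathbf 1_I=(1+o(1))\,\frac{4aH(I)}M\int f_0\,d\nu_\gamma .$$
In both cases this is $(1+o(1))\,4\pi\Delta(\gamma)H(I)/M$. ∎

The errors in (21) and in Lemma 5 are relative errors. Both statements therefore remain valid when $H(I)$ is exponentially small.

## E Proofs of the Results

**Result 2.** If $H(I)\le B$, Lemma 5 gives $\min q_I=O(1/M)$, which is below $2\epsilon_0$ for large $M$. Lemmas 4 and 5 then give part 1.

A point of level at most $B/2$ has $\mathcal F\le\epsilon_0$. By Lemma 4 it equals, or flows to, some $W_I$ of level at most $B/2$. The first claim of Lemma 5 bounds $H(I)$ by a constant $B'$ that depends only on $B$. The second claim, applied with $B'$, gives $H(I)\le B$. This proves part 2. ∎

**Result 1.** We may assume $B\ge1$. Apply Result 2 and Lemma 1 with $2B$ in place of $B$. A local minimum of level at most $B$ is some $W_I$ with $H(I)\le2B$.

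If $I$ is small, its level is $|I|+o(1)$ by (10). If $I$ is large, Lemma 1(ii) with $E=\min\{2B,(1-\delta)E_c\}$ gives $H(I)>(1-\delta)E_c$. In particular, large sets do not occur when $E_*=\infty$. Since $\delta$ is arbitrary, the first inclusion follows.

Conversely, each integer in $[0,B]$ is approached by small sets. Each fixed $E>E_*$ is approached by the sets of Lemma 1(iii), after enlarging $B$ if necessary. Applying this to a finite grid of values $E$ proves the second inclusion. ∎

**Result 3.** Part 1 follows from (10) and Result 2.

For part 2, distinct sets give inequivalent minima, since $W_I$ is close to $V_I$. By Result 2, for each fixed $\epsilon>0$ the count lies between the numbers of sets with $H(I)\le(1-\epsilon)E$ and with $H(I)\le(1+\epsilon)E$. There are only $M^{O(1)}=e^{o(d)}$ small sets. Lemma 1(ii) and (iii) give the formula, and Lemma 1(i) gives the claim about $k_1$.

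For part 3, almost surely $H(I)>0$ for all $I\ne\emptyset$, so every such $W_I$ is spurious. By (10) and Lemma 1(ii), for each fixed $\delta$, w.h.p.
$$\min_{I\ne\emptyset}H(I)\ge(1-\delta)\min\{1,E_c\}.$$
Singletons have $H(I)=1+o(1)$. When $E_c\le1$, Lemma 1(iii) provides a set with $H(I)=(1+\delta+o(1))E_c$. Hence the minimum is $(1+o(1))\min\{1,E_c\}$. By Result 2, the smallest spurious loss is this quantity multiplied by $(1+o(1))\Delta(\gamma)/M$. ∎
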